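# Limits of Uncertainty Quantification in Inverse Optimization via Forward Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian inverse optimization (IO) builds credible regions for a cost vector by solving the forward problem many times. We ask how closely any such method can approach the exact posterior. The objective is linear, decisions in $\mathbb R^h$ carry Gaussian noise of level $\sigma$, the prior is uniform, and feasible regions are accessed only through a solver. For large $h$, $\sigma\le1$, sample size $N\ge h^2$ and budget $N\le Q\le e^{ch/\log h}$, we construct a rotation-invariant distribution of linear programs of at least exponential size. On these programs, no algorithm with $Q$ solves does appreciably better than averaging the decisions, while the exact posterior is more accurate by a factor of order at least $h/\sqrt{\log Q}$. This factor is optimal up to $\sqrt{\log Q}$ among rotation-invariant distributions of convex regions in the unit ball with $\sigma\ge h^{-1/2}$. For each of them, at any fixed confidence level, two solves per observation give a region whose radius is $O(h)$ times the posterior's error.

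**Key words:** inverse optimization, Bayesian inference, credible region, oracle complexity, Gaussian polytope

## 1. Introduction

Inverse optimization (IO) infers the objective of an optimization model from the decisions it produces. Chan, Sandholtz, and Yousefi (2026) add uncertainty quantification to this inference. They place a prior on the unit sphere of cost vectors, prove posterior consistency, and report credible regions. When the noise is in the decisions, their sampler solves every observed instance once per iteration, and their experiments take $10^4$ to $10^5$ iterations per chain.

Their consistency theorem concerns the exact posterior, whereas a user sees only what a limited number of solves can produce. It would be natural to strengthen their results with a bound on the number of solves, perhaps after improving the proposal distribution or replacing the sampler. In this paper, we show that no polynomial bound holds under their assumptions, for any method that accesses the instances only through a solver. We also determine, for rotation-invariant instances, nearly how much accuracy such a method must give up.

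There are three contributions. All concern a linear objective in $\mathbb R^h$, feasible regions in the unit ball, a uniform prior, and Gaussian decision noise with known standard deviation $\sigma$ per coordinate.

1. We prove an unconditional lower bound on forward solves (Theorem 1). For large $h$, $\sigma\le1$ and $h^2\le N\le Q\le e^{ch/\log h}$, there is a distribution of polytopes, depending on these parameters, on which every valid region computed with $Q$ solves has radius $\Omega(h/\sqrt{\log Q})$ times the error of the exact posterior. The polytopes have bounded aspect ratio and satisfy the consistency assumptions of Chan et al. (2026). They are generated by at least $e^h$ points.

2. We deduce that on these instances every sampler with $Q$ solves is at expected total variation distance $1-o(1)$ from the posterior (Corollary 1). This covers all proposal distributions, adaptation schemes and stopping rules.

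3. We prove a nearly matching upper bound (Theorem 2). For every rotation-invariant distribution of convex feasible regions and $\sigma\ge h^{-1/2}$, an explicit algorithm with two solves per observation loses only a factor $O(h)$ at any fixed confidence level. Within this class, the worst-case loss from a polynomial budget therefore lies between orders $h/\sqrt{\log h}$ and $h$.

## 2. Literature Review

Computational limits in IO have mostly been stated for particular formulations. Aswani et al. (2018) give a consistent estimator for noisy decisions and show that their formulation is NP-hard. Such a result leaves open whether another estimator can be equally accurate on data drawn from the model. Li et al. (2025) obtain tractability from a Fenchel–Young surrogate loss. Our bounds compare all solver-based algorithms with the exact posterior of Chan et al. (2026), which is the closest earlier work.

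Tight guarantees are available when decisions are noiseless. Fatemi et al. (2026) give minimax generalization bounds. In the online problem, Gupta et al. (2026) attain the optimal regret in polynomial time with one solve per round, so a small solver budget costs only a constant there. We show that it can cost nearly a factor of the dimension when parameters are estimated from noisy decisions.

Related gaps are known outside IO. Diakonikolas et al. (2023) prove one for learning margin halfspaces with label noise, against statistical query algorithms and low-degree tests. Metropolis samplers are efficient under asymptotic normality conditions (Belloni and Chernozhukov 2009), while local chains can be exponentially slow in some nonlinear regression models (Bandeira et al. 2023). Our lower bound allows arbitrary computation on the observed decisions and restricts only access to the feasible regions.

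Several of our tools are borrowed. The sensitivity of a Gaussian polytope's optimal vertex is a form of chaos in the random energy model (Derrida 1981, Chatterjee 2014). Lemma 2 follows the affinity and prior mass approach to posterior contraction (Ghosal et al. 2000, Zhang 2006). Lemma 4 uses an "identical until bad" coupling, familiar from cryptography (Bellare and Rogaway 2006). Our algorithm combines localization, as used for halfspaces (Balcan et al. 2007, Awasthi et al. 2017), with random perturbation of a linear objective (Berthet et al. 2020).

## 3. Statistical and Computational Background

Let $h\ge3$, let $\mathbb B$ be the unit ball of $\mathbb R^h$, and let $\Pi$ be the uniform distribution on the unit sphere. We write $|\cdot|$ for Euclidean length, $\angle$ for angle, $\|\cdot\|$ for the $L^2$ norm of a random quantity, and $V(t)$ for the $\Pi$-measure of a cap of angular radius $t$. The letters $c$ and $C$ denote positive universal constants that may change from line to line. The standard facts (F1)–(F6) are stated in the Electronic Companion.

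### 3.1. Decision-Space Error

An instance is a nonempty compact convex set $K\subset\mathbb R^h$. After a change of sign, the forward problem is
$$f(\theta):=\max_{x\in K}\theta^\top x .$$
Its optimal solution is $x(\theta)$, with ties broken lexicographically. The instances $K_1,\dots,K_N$ are drawn independently from a distribution that we call the *family*. The observed decisions are
$$y^i=x_i(\theta^*)+\sigma g^i,\qquad g^i\sim\mathcal N(0,I)\text{ independent}.$$
Unless stated otherwise, $\theta^*\sim\Pi$.

The exact posterior conditions on $\mathcal D=\{(K_i,y^i)\}_{i=1}^N$. Let $\hat\theta$ be its mean direction, and define the *posterior error*
$$\varepsilon_N:=\|\angle(\hat\theta,\theta^*)\|.$$
By Markov's inequality, the smallest $(1-\alpha)$-credible cap centered at $\hat\theta$ has root mean square radius at most $\varepsilon_N/\sqrt\alpha$.

**Definition 1 (Isotropy).** A family is *isotropic* if $UK$ has the same law as $K$ for every orthogonal matrix $U$.

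The convex function $f$ is differentiable almost everywhere. Thus, in an isotropic family, the maximizer for any fixed $\theta$ is almost surely unique. Moreover,
$$k(\delta):=\mathbb E|x(\theta)-x(\theta')|^2$$
depends only on $\delta=\angle(\theta,\theta')$.

### 3.2. Solver-Based Algorithms

**Definition 2 ($Q$-solve algorithm).** A *$Q$-solve algorithm* knows the family and $\sigma$, and receives $y=(y^1,\dots,y^N)$. It makes at most $Q$ adaptive queries $(i,\theta)$, each answered by $x_i(\theta)$. It may use randomness and unlimited computation, but has no other access to the instances.

The decision-space sampler of Chan et al. (2026) is of this type. It uses $N$ solves to initialize a chain and $N$ per iteration.

## 4. Inverse Optimization: Posterior vs. Solver

The idea of the construction is as follows. The optimal vertex of a Gaussian polytope is a multiple of $\theta^*$ plus a random transverse vector, which changes completely when $\theta^*$ moves slightly. The posterior knows all these vectors and matches them against the data. An algorithm learns the relevant one only by querying very close to $\theta^*$, and until then the vector acts as additional noise.

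### 4.1. Gaussian Polytopes

Let $A$ be a large universal constant, and take $h$ sufficiently large. The constants in Lemmas 1–4 do not depend on $A$. Given $0<\sigma\le1$ and $h^2\le N\le Q\le\exp(h/(A^2\log h))$, set
$$H=A\log Q,\qquad T=\frac hH,\qquad s^2=\frac NT,\qquad L=\frac{s^2}{16\sigma^2},\qquad M=\lceil e^L\rceil .$$
These choices give
$$A\log h\le T\le h,\qquad s^2\ge hH,\qquad L\ge hH/16\ge h. \tag{1}$$

In the *Gaussian experiment*, each instance is the convex hull of $M$ independent $\mathcal N(0,I)$ points and the noise level is $s$. We rescale to the unit ball in Section 4.4. Let $\mu$ be the expected maximum of $M$ standard normals, so that $c\sqrt L\le\mu\le C\sqrt L$.

For unit vectors at angle $\delta>0$, put $\Delta=x(\theta)-x(\theta')$ and
$$p(\delta)=\mathbb P(\Delta\ne0),\qquad \Phi(\delta)=\mathbb E\exp\!\big(-|\Delta|^2/(8s^2)\big).$$
Here $\Phi(\delta)$ is the Hellinger affinity between the laws of one observation $(K_i,y^i)$ under $\theta$ and $\theta'$.

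**Lemma 1 (Sensitivity).** *In the Gaussian experiment:*

(i) $1-p(\delta)\le\exp(-\mu^2\delta^2/32)$;

(ii) $k(\delta)\le Ch(\mu\delta)^{1-1/h}$ *if* $\mu\delta\le1$;

(iii) $-\log\Phi(\delta)\ge cs^{-2}\max\{h\min(1,\mu\delta),\ \mu^2\delta^2\}$.

*Proof.* The maximizer for $\theta$ is selected using only the $\theta$-components of the points. Hence
$$x(\theta)=m\theta+z,$$
where $m$ is the maximum of $M$ standard normals and $z\sim\mathcal N(0,I-\theta\theta^\top)$ is independent of $m$. By (F2), the vector $\zeta(\theta)=x(\theta)-\mu\theta$ satisfies $\mathbb Ee^{a^\top\zeta}\le e^{|a|^2/2}$ for all $a$, and $(\mathbb E|\zeta|^{2h})^{1/h}\le Ch$.

Put $\lambda=\mu|\theta-\theta'|\ge\mu\delta/2$. The component of $\Delta$ along $\theta-\theta'$ is $\lambda+\xi$, where $\mathbb Ee^{t\xi}\le e^{2t^2}$ by the Cauchy–Schwarz inequality. Therefore $1-p(\delta)\le\mathbb P(\xi\le-\lambda)\le e^{-\lambda^2/8}$, which proves (i).

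Project the points onto a plane containing $\theta$ and $\theta'$. The two maximizers differ only if an edge normal of the resulting polygon lies on the arc from $\theta$ to $\theta'$. Rotation invariance and (F3) give $p(\delta)\le C\mu\delta$. If $\mu\delta\le1$, then $|\Delta|\le1+|\zeta(\theta)|+|\zeta(\theta')|$. Hölder's inequality now gives $k(\delta)\le Ch\,p(\delta)^{1-1/h}$, which proves (ii).

Next, $p(\delta)\ge c\min(1,\mu\delta)$. This follows from (i) when $\mu\delta\ge1$. Otherwise, apply (i) at angle $n\delta$ with $n=\lceil1/(\mu\delta)\rceil$, and use the union bound $p(n\delta)\le np(\delta)$ along a great circle.

Condition on the projected points. If the maximizers differ, the component of $\Delta$ orthogonal to the plane is $\mathcal N(0,2I_{h-2})$. Since $s^2\ge h$,
$$1-\Phi(\delta)\ge p(\delta)\Big[1-\big(1+\tfrac1{2s^2}\big)^{-(h-2)/2}\Big]\ge \frac{c\,h\,p(\delta)}{s^2}.$$
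Finally, $|\Delta|^2\ge\lambda^2+2\lambda\xi$ gives
$$\Phi(\delta)\le\exp\Big(-\frac{\lambda^2}{8s^2}+\frac{\lambda^2}{8s^4}\Big)\le\exp\Big(-\frac{\lambda^2}{16s^2}\Big).$$
These two bounds prove (iii). ∎

### 4.2. The Exact Posterior

**Lemma 2 (Posterior contraction).** *In the Gaussian experiment, $\varepsilon_N\le C/(T\mu)$.*

*Proof.* Let $\theta'$ be a posterior draw, conditionally independent of $\theta^*$ given $\mathcal D$. The mean direction minimizes the posterior mean squared Euclidean distance among unit vectors, so $\varepsilon_N\le2\|\angle(\theta',\theta^*)\|$. Write $\varepsilon_0=1/(T\mu)$. It suffices to prove
$$\mathbb P\big(\angle(\theta',\theta^*)>u\varepsilon_0\big)\le Cu^{-5/2} \tag{2}$$
for all $u$ above a universal constant $u_0$.

By Lemma 1(iii), for $u\ge u_0$ with $u\varepsilon_0\le\pi$,
$$-N\log\Phi(u\varepsilon_0)\ge c\max\{h\min(T,u),\ u^2/T\}\ge10h\log u. \tag{3}$$
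To check the last inequality, note that the maximum is at least $hu$ when $u\le T$ or $u\ge hT$. In between, $\log u\le2\log h$ and the maximum is at least $hT\ge Ah\log h$.

Let $P_\theta(\mathcal D)$ be the density of the data, $\bar P=\int P_\theta\,d\Pi$, and $\ell(\theta)=P_\theta/\bar P$. The joint density of $(\theta^*,\theta',\mathcal D)$ is
$$\frac{P_{\theta^*}P_{\theta'}}{\bar P}=\sqrt{\ell(\theta^*)\ell(\theta')}\,\sqrt{P_{\theta^*}P_{\theta'}}.$$
Since $\theta^*$ and $\theta'$ are exchangeable, for every $\Gamma>0$ the left side of (2) is at most
$$2\,\mathbb P(\ell(\theta^*)>\Gamma)+\Gamma\iint_{\angle(\theta,\theta')>u\varepsilon_0}\Phi(\angle(\theta,\theta'))^N\,d\Pi\,d\Pi. \tag{4}$$

Take $r=u^{-6}\varepsilon_0$ and $\Gamma=e^h/V(r)$. Split the integral into dyadic shells. By (3) and (F1), the second term of (4) is at most
$$e^h\sum_{j\ge0}(2^{j+1}u^7)^h(2^ju)^{-10h}\le2(2e/u^3)^h\le Cu^{-3}.$$

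For the first term, let $Y$ be the average of $\log(P_{\theta^*}/P_\theta)$ over the cap of radius $r$ about $\theta^*$. Jensen's inequality gives $\ell(\theta^*)\le e^Y/V(r)$. For $\theta$ in this cap, write $\Delta_i=x_i(\theta^*)-x_i(\theta)$. Then
$$\log\frac{P_{\theta^*}}{P_\theta}=\sum_i\frac{|\Delta_i|^2}{2s^2}+\sum_i\frac{\Delta_i^\top g^i}{s}.$$
By Lemma 1(ii) and $T\le h$, the first sum has mean
$$\tau\le ChT(u^{-6}/T)^{1-1/h}\le Chu^{-5}.$$
The second sum has mean zero and variance $2\tau$. Hence $\mathbb P(\ell(\theta^*)>\Gamma)\le\mathbb E|Y|/h\le Cu^{-5/2}$, which proves (2). ∎

### 4.3. Algorithms with Limited Solves

We compare the Gaussian experiment with a *location experiment*, which has no instances. In it, $\theta^*\sim\Pi$ and the $y^i$ are independent $\mathcal N(\mu\theta^*,(1+s^2)I)$ given $\theta^*$. Write $\bar y$ for their average. The posterior is von Mises–Fisher, with mean direction $\bar y/|\bar y|$ and concentration $\kappa=N\mu|\bar y|/(1+s^2)$. Put
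$$r_0=\sqrt H/\mu .$$

**Lemma 3 (Posterior spread).** *In the location experiment, with probability at least $1-e^{-h/2}$, every set of $\Pi$-measure at most $V(r_0/50)$ has posterior mass at most $e^{-h}$.*

*Proof.* By (1), $\mu^2\ge8H$ for large $h$, so $r_0\le1$. By (F2), with the stated probability $|\bar y-\mu\theta^*|\le\sqrt{8H}\le\mu$. Then $\kappa\le2T\mu^2$ and $\kappa r_0^2/2\le h$.

On the cap of radius $r_0$ about its mode, the posterior density is therefore at least $e^{-h}$ times its maximum. That maximum is thus at most $e^h/V(r_0)$. By (F1), the mass in question is at most $e^h25^{-(h-1)}\le e^{-h}$. ∎

The next lemma is the main step. It shows that the solves add almost nothing to the observed decisions.

**Lemma 4 (Uninformative solves).** *Let $Z$ be the output of a $Q$-solve algorithm in the Gaussian experiment. The law of $(\theta^*,y,Z)$ is within total variation distance $C/H+1/Q$ of a law under which $(\theta^*,y)$ follows the location experiment and $Z$ is conditionally independent of $\theta^*$ given $y$.*

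*Proof.* By conditioning on its random seed, we may assume that the algorithm is deterministic.

*Step 1: Decoy instances.* Draw lists $\Xi'_1,\dots,\Xi'_N$ of $M$ standard Gaussian points, independently of $\theta^*$. Let $x'_i$ be the maximizer for $\theta^*$ in $\Xi'_i$, and put $m_i=\theta^{*\top}x'_i$. Form $\Xi_i$ by replacing this one point with
$$x_i=m_i\theta^*+z_i,$$
where $z_i$ is a fresh standard Gaussian vector in $(\theta^*)^\perp$. Given $\theta^*$, the lists $\Xi_i$ again consist of independent standard Gaussian points, and $x_i$ is the maximizer in $\Xi_i$.

Let $g^i_\perp$ be another fresh standard Gaussian vector in $(\theta^*)^\perp$, and set
$$y^i=\xi_i\theta^*+z_i+sg^i_\perp .$$
We consider two laws for the scalars $\xi_i$.

- Under $\mathbb P$, they are conditionally independent $\mathcal N(m_i,s^2)$. Then $(\theta^*,\Xi,y)$ is the Gaussian experiment.
- Under $\mathbb P_0$, they are independent $\mathcal N(\mu,1+s^2)$, independent of the other draws. Then $(\theta^*,y)$ is the location experiment and is independent of $\Xi'$.

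By (F2) and (1),
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le N\Big(\frac{\operatorname{Var}m_1}{2s^2}+\frac1{2s^4}\Big)\le CT\Big(\frac1L+\frac1{s^2}\Big)\le\frac C{H^2}.$$
By Pinsker's inequality, the two laws are within total variation distance $C/H$.

Run the algorithm on $y$ in three ways. The *real run* is answered from $\Xi$, and the *decoy run* from $\Xi'$. The *$i$th hybrid run* is answered from $\Xi_i$ at instance $i$ and from $\Xi'$ elsewhere. Under $\mathbb P_0$, the decoy output is conditionally independent of $\theta^*$ given $y$. It remains to show that the real and decoy runs differ with $\mathbb P_0$-probability at most $1/Q$.

*Step 2: The first disagreement.* Let $E_i$ be the event that the decoy run receives $x'_i$ from instance $i$. Let $F_i$ be the event that the $i$th hybrid run receives $x_i$ from instance $i$.

Suppose that the real and decoy answers first differ at a query to instance $i$. All earlier queries have the same answer in $\Xi$ and $\Xi'$, so the $i$th hybrid run also reaches this query. The two lists differ in one point only. Hence the answer is $x'_i$ in $\Xi'_i$ or $x_i$ in $\Xi_i$, and $E_i\cup F_i$ occurs.

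*Step 3: Bounding $E_i$.* Let $\omega_j$ be the $\mathbb P_0$-probability, given $(y,\Xi')$, that $x'_i$ is the $j$th point of $\Xi'_i$. The decoy run is determined by $(y,\Xi')$ and receives at most $Q$ points. By the Cauchy–Schwarz inequality,
$$\mathbb P_0(E_i)\le\sqrt{Q\chi},\qquad\text{where }\chi:=\mathbb E_0\sum_j\omega_j^2 .$$
Here $\chi$ is the probability that two independent draws from the location posterior have the same maximizer in an independent Gaussian polytope. Lemma 3 bounds the chance that they are within angle $r_0/50$, and Lemma 1(i) applies otherwise. Thus
$$\chi\le e^{-h/2}+e^{-h}+\exp\!\big(-H/(32\cdot50^2)\big)\le3e^{-cH}.$$

*Step 4: Bounding $F_i$.* Define $\mathbb P_i$ from $\mathbb P_0$ by making $z_i$ and the transverse part of $y^i$ independent given $\theta^*$, keeping their marginals. Under $\mathbb P_i$, the list $\Xi_i$ is independent of $\theta^*$, $y$ and the other decoy lists. The $i$th hybrid run is then itself a decoy run, so $\mathbb P_i(F_i)=\mathbb P_0(E_i)$.

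Under $\mathbb P_0$, those two vectors form $h-1$ independent Gaussian pairs, each with squared correlation $1/(1+s^2)$. By (F6),
$$\mathbb E_i\big[(d\mathbb P_0/d\mathbb P_i)^2\big]=(1+s^{-2})^{h-1}\le e .$$
Consequently, $\mathbb P_0(F_i)\le\sqrt{e\,\mathbb P_0(E_i)}$.

Now sum over the $N\le Q$ instances. Since $\chi\le3Q^{-cA}$, for large $A$ the runs differ with probability at most $3Q(Q\chi)^{1/4}\le1/Q$. ∎

### 4.4. The Lower Bound

**Theorem 1 (Forward-solve lower bound).** *There are universal constants $c,C,h_0>0$ with the following property. Let $h\ge h_0$, $0<\sigma\le1$ and $h^2\le N\le Q\le\exp(ch/\log h)$, and put $\rho=\sigma\sqrt{h/N}$. There is an isotropic family of polytopes with $\frac18\mathbb B\subseteq K\subseteq\mathbb B$ for which the following hold.*

*(a) The exact posterior satisfies*
$$\varepsilon_N\le C\,\frac{\sqrt{\log Q}}{h}\,\rho .$$

*(b) Every region $\mathcal C$ computed by a $Q$-solve algorithm satisfies*
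$$\mathbb P\big(\theta^*\in\mathcal C\text{ and }\Pi(\mathcal C)\le V(c\rho)\big)\le\frac1{\log Q}.$$

*(c) For every such region and every $t>0$,*
$$\mathbb P\big(\theta^*\in\mathcal C\text{ and }\Pi(\mathcal C)\le V(t)\big)\le\mathbb P\big(\angle(\bar y,\theta^*)\le t\big)+\frac1{\log Q}.$$

*Proof.* We first show that a Gaussian polytope satisfies
$$\tfrac12\sqrt L\,\mathbb B\subseteq K\subseteq4\sqrt L\,\mathbb B \tag{5}$$
with probability at least $1-e^{-L}$. By (F2) and $L\ge h$, the outer inclusion fails with probability at most $Me^{-9L/2}$.

For the inner inclusion, take a $1/8$-net of the sphere with at most $17^h$ points. A standard normal exceeds $\sqrt L$ with probability at least $e^{-2L/3}$ for large $L$. Hence, at each net point, $\mathbb P(f<\sqrt L)\le\exp(-e^{L/3})$. If none of these failures occurs, then $f$ is $4\sqrt L$-Lipschitz and is at least $\sqrt L/2$ on the whole sphere. A union bound proves the claim.

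Define the family by conditioning on (5) and dividing by $4\sqrt L$. It is isotropic, and the noise level becomes $s/(4\sqrt L)=\sigma$. Up to scaling, the new experiment is the Gaussian experiment conditioned on an event of probability at least $1-Ne^{-L}\ge1-1/Q$. That event involves only the instances, so the posterior is the same function of the data. Note also that $\sqrt{H/L}=4\rho$, so $c\rho\le r_0\le C\rho$.

Conditioning at most doubles the mean squared error. Lemma 2 therefore gives
$$\varepsilon_N\le \frac{C}{T\mu}=C\,\frac{\sqrt H}{h}\,r_0,$$
which proves (a).

By Lemma 4, the law of $(\theta^*,y,\mathcal C)$ is within total variation distance $\eta=C/H+2/Q$ of the comparison law described there. For large $A$ and $h$, we have $\eta\le1/(4\log Q)$. Under the comparison law, $\theta^*$ given $(y,\mathcal C)$ follows the location posterior.

Lemma 3 thus bounds the probability in (b) by $e^{-h/2}+e^{-h}+\eta\le1/\log Q$. Among sets of a given measure, a cap about $\bar y/|\bar y|$ has the largest location posterior mass. This proves (c), with additive error $2\eta$. ∎

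**Corollary 1 (Posterior sampling).** *In the setting of Theorem 1, let $\tilde\theta$ be a unit vector returned by a $Q$-solve algorithm. The expected total variation distance between the law of $\tilde\theta$ given $\mathcal D$ and the exact posterior is at least $1-2/\log Q$.*

*Proof.* Given $\mathcal D$, both $\tilde\theta$ and a posterior draw $\theta'$ are independent of $\theta^*$. The expected distance is therefore at least
$$\mathbb P(\angle(\theta',\theta^*)\le c\rho)-\mathbb P(\angle(\tilde\theta,\theta^*)\le c\rho).$$
The second term is at most $1/\log Q$ by part (b). Since $\|\angle(\theta',\theta^*)\|\le2\varepsilon_N$, part (a) shows that the first is at least $1-C(\log Q)/h^2$. This is at least $1-1/\log Q$ once $h_0$ is large enough. ∎

**Remark 1 (Consistency assumptions).** The family satisfies assumptions (A1)–(A4) of Chan et al. (2026, Theorem 1) at every $\theta^*$. The noise is Gaussian, the prior has full support, and the optimal vertex is bounded and almost surely locally constant at $\theta^*$. This gives (A2)–(A4).

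Assumption (A1) asks that distinct cost vectors have different optimal solutions with positive probability. If this failed for one pair, isotropy would make it fail for all pairs at the same angle. Chaining such pairs would give $x(\theta)=x(-\theta)$, which is impossible for a full-dimensional region.

**Remark 2 (Scope).** The polytopes are convex hulls of at least $e^h$ points. Theorem 1 does not bound the running time of methods that read a short list of constraints, and it does not contradict the experiments of Chan et al. (2026). It shows that a polynomial guarantee for their sampler would need assumptions beyond those that give consistency.

## 5. Uncertainty Quantification via Two Solves per Observation

We now show that no isotropic family has a much larger gap when $\sigma\ge h^{-1/2}$. Throughout this section, the family is an arbitrary isotropic one with $K\subseteq\mathbb B$.

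### 5.1. Suboptimality Loss as a Weight

For orthonormal vectors $\theta,v$, let $\theta(\delta)=\theta\cos\delta+v\sin\delta$. For $0<\delta\le1$ and $t=\tan\delta$, define
$$w_\delta(K,\theta,v):=\frac{\theta(\delta)^\top\big[x(\theta(\delta))-x(\theta)\big]}{\sin\delta}=\frac{f(\theta+tv)-(\theta+tv)^\top x(\theta)}{t}.$$
This is the scaled suboptimality loss of $x(\theta)$ under a nearby cost vector, and it takes two solves to compute. It is nonnegative, and it is nondecreasing in $\delta$ because $f$ is convex. Optimality of $x(\theta)$ also gives
$$v^\top\big[x(\theta(\delta))-x(\theta)\big]\ge w_\delta(K,\theta,v). \tag{6}$$

Let $(\theta,v)$ be a uniformly random orthonormal pair, independent of $K$. Put
$$q(\delta)=\|w_\delta\|,\qquad b_\delta=\mathbb E[w_\delta\mid K,\theta],\qquad W=f(\theta)+f(-\theta),\qquad \bar W=\mathbb E[W\mid K].$$

**Lemma 5 (Growth).** *For $0<\gamma\le\delta\le1$,*
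$$\tfrac16\sqrt{\delta/\gamma}\;q(\gamma)\le q(\delta)\le8(\delta/\gamma)\,q(\gamma).$$
*Moreover, $q(\delta)\le\pi\|W\|$ and $q(\delta)^2\le2\pi\delta$.*

*Proof.* The function $\varphi(t)=f(\theta(t))$ is the support function of a planar projection of $K$. By (F4), $\nu=\varphi''+\varphi$ is a nonnegative measure on the circle. Its law is invariant under shifts. Almost surely $\varphi'(0)=v^\top x(\theta)$, so
$$w_\delta\sin\delta=\varphi(\delta)-\varphi(0)\cos\delta-\varphi'(0)\sin\delta=\int_{(0,\delta]}\sin(\delta-t)\,\nu(dt).$$
Hence $\frac12\nu(0,\delta/2]\le w_\delta\le\nu(0,\delta]$.

Let $a(\delta)=\|\nu(0,\delta]\|$. Nonnegativity and shift invariance give $\sqrt n\,a(\delta)\le a(n\delta)\le n\,a(\delta)$ for positive integers $n$ with $n\delta\le2\pi$. In particular, $a(\delta)/4\le q(\delta)\le a(\delta)$. The first claim follows by rounding $\delta/\gamma$ down and up.

The total mass of $\nu$ is $\int_0^\pi[\varphi(t)+\varphi(t+\pi)]\,dt$. It has $L^2$ norm at most $\pi\|W\|$ and never exceeds $2\pi$. Thus $\mathbb E\,\nu(0,\delta]\le\delta$ and $a(\delta)^2\le2\pi\delta$, which proves the remaining claims. ∎

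The next lemma shows that one random perturbation suffices to measure the sensitivity of an instance. It also bounds the information in the likelihood in terms of the loss.

**Lemma 6 (Loss vs. likelihood).** *For $0<\delta\le1$,*
$$k(\delta)\le37h\,q(\delta)^2,\qquad q(\delta)\le C\|b_\delta\|,\qquad\|W\|\le2\|\bar W\|.$$

*Proof.* Fix $\gamma\le\delta$ and write
$$\Delta=x(\theta(\gamma))-x(\theta)=\Delta_\perp-\beta\theta,\qquad\Delta_\perp\perp\theta,\quad\beta\ge0 .$$
Exchanging $\theta$ and $\theta(\gamma)$ shows that $\beta$ has the law of $w_\gamma\sin\gamma$.

Let $t=\tan\delta$. Since $x(\theta(\gamma))$ is feasible, every unit vector $v'\perp\theta$ satisfies
$$t\,w_\delta(K,\theta,v')\ge\big((\theta+tv')^\top\Delta\big)_+\ge t\,(v'^\top\Delta_\perp)_+-\beta .$$
Average over $v'$ using (F5), and take $L^2$ norms. This gives
$$\|\Delta_\perp\|\le3\sqrt h\,\big(\|b_\delta\|+(\gamma/\delta)\,q(\gamma)\big). \tag{7}$$
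With $\gamma=\delta$, we obtain $k(\delta)=\|\Delta_\perp\|^2+\|\beta\|^2\le(36h+1)\,q(\delta)^2$.

As a function of $v$, the weight $w_\gamma$ extends to a convex function on $\theta^\perp$ with subgradient $\Delta_\perp$. The Poincaré inequality (F5), the bound $b_\gamma\le b_\delta$ and (7) yield
$$q(\gamma)\le\|b_\gamma\|+\frac{\|\Delta_\perp\|}{\sqrt{h-2}}\le7\|b_\delta\|+6(\gamma/\delta)\,q(\gamma).$$
Taking $\gamma=\delta/12$ gives $q(\gamma)\le14\|b_\delta\|$. Lemma 5 then gives $q(\delta)\le C\|b_\delta\|$.

Finally, let $D$ be the diameter of $K$. The width $W$ is $D$-Lipschitz in $\theta$ and is at least $D|\theta^\top e|$, where $e$ is the direction of a diameter. By (F5), $\bar W^2\ge2D^2/(\pi h)$ and $\operatorname{Var}(W\mid K)\le D^2/(h-1)\le3\bar W^2$. ∎

### 5.2. Constructing Confidence Regions

Algorithm 1 maintains an estimate $\theta^j$ and a radius $\delta_j$. In each stage it weights the residuals of a fresh batch by their suboptimality losses and steps in the resulting direction. If a vector to be normalized is zero, any admissible direction is used.

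**Algorithm 1 (Loss-weighted residual steps).**

1. **Input:** $N'$ observations and a target radius $r\in(0,1]$.
2. Set $\delta_j=(3/4)^{j-1}$, and let $J\ge0$ be the least integer with $\delta_{J+1}\le r$. With $n=\lfloor N'/12\rfloor$, form disjoint batches of sizes $n_0=n$ and $n_j=\lceil0.9^{J-j}n\rceil$ for $j=1,\dots,J$.
3. For each $i$ in batch $0$, draw $v^i\sim\Pi$ and compute $w_i=f_i(v^i)+f_i(-v^i)$. Set $d^0=n^{-1}\sum_iw_iy^i$ and $\theta^1=d^0/|d^0|$.
4. **For** $j=1,\dots,J$:
   - For each $i$ in batch $j$, draw a uniform unit vector $v^i\perp\theta^j$ and compute $w_i=w_{\delta_j/4}(K_i,\theta^j,v^i)$.
   - Let $d^j$ be the projection of $n_j^{-1}\sum_iw_i\,(y^i-x_i(\theta^j))$ onto $(\theta^j)^\perp$.
   - Set $\theta^{j+1}=\theta^j\cos(\delta_j/2)+(d^j/|d^j|)\sin(\delta_j/2)$.
5. **Return** the cap of radius $r$ about $\theta^{J+1}$.

Each observation takes at most two solves and $O(h)$ further operations.

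**Theorem 2 (Two-solve upper bound).** *There is a universal constant $C_*$ with the following property. Let $h\ge3$ and $\sigma>0$, and put $\Lambda=1+1/(h\sigma^2)$. Consider an isotropic family with $K\subseteq\mathbb B$ whose posterior error from $N$ observations satisfies $\varepsilon_N\le\varepsilon\le1/40$. If $\alpha\in(0,1)$, $r\in[\varepsilon,1]$ and*
$$N'\ge\frac{C_*\Lambda h}{\alpha}\cdot\frac{\varepsilon}{r}\cdot N,$$
*then for every fixed $\theta^*$, the cap returned by Algorithm 1 contains $\theta^*$ with probability at least $1-\alpha$.*

*Proof.* *Step 1: An accurate posterior forces large weights.* Take a maximal $5\varepsilon$-separated subset of a cap of radius $40\varepsilon$. By (F1), it has at least $4^{h-1}$ points. A uniform point of a uniformly rotated copy has law $\Pi$, and $\mathbb P(\angle(\hat\theta,\theta^*)\le2\varepsilon)\ge3/4$. Hence, for some rotation, $N$ observations identify the point with probability at least $3/4$.

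By Fano's inequality (F6), the data law at some point of this set has KL divergence at least $h/3$ from the data law at the center of the cap. At angle $\delta$ this divergence equals $Nk(\delta)/(2\sigma^2)$. Lemma 6 therefore gives $q(40\varepsilon)^2\ge c\sigma^2/N$. Applying both inequalities of Lemma 5, we obtain
$$q(\delta)^2\ge c\,\frac\delta\varepsilon\cdot\frac{\sigma^2}N\qquad\text{for }\varepsilon/4\le\delta\le1. \tag{8}$$

Since $q(\delta)^2\le2\pi\delta$, this also gives $\Lambda hN\varepsilon\ge N\varepsilon/\sigma^2\ge c$. For large $C_*$, it follows that $n\ge4/r\ge J$. The batches thus use at most $11n+J\le N'$ observations.

*Step 2: Initialization.* By symmetry, $\mathbb Ed^0=\lambda_0\theta^*$. Isotropy and Lemma 6 give
$$\lambda_0=\mathbb E[\bar Wf(\theta^*)]=\tfrac12\|\bar W\|^2\ge\tfrac18\|W\|^2.$$
Also, $\mathbb E|d^0-\mathbb Ed^0|^2\le(1+h\sigma^2)\|W\|^2/n$. If $|d^0-\mathbb Ed^0|\le\lambda_0/2$, then $\angle(\theta^1,\theta^*)\le1=\delta_1$. By Chebyshev's inequality, $\|W\|\ge q(1)/\pi$ and (8), this fails with probability at most $C\Lambda hN\varepsilon/n$.

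*Step 3: Contraction.* Condition on the earlier batches, and suppose that $\psi:=\angle(\theta^j,\theta^*)\le\delta_j$. If $\psi\le\delta_j/4$, any step of length $\delta_j/2$ leaves an error of at most $\delta_{j+1}$.

Otherwise, write $\theta^*=\theta^j\cos\psi+e\sin\psi$ for a unit vector $e\perp\theta^j$, and put $\gamma=\delta_j/4$. The map that fixes $\operatorname{span}(\theta^j,e)$ and negates its orthogonal complement preserves the law of the batch. Hence $\mathbb Ed^j=\lambda_je$, where
$$\lambda_j=\mathbb E\Big[w_\gamma(K,\theta^j,v)\;e^\top\big(x(\theta^*)-x(\theta^j)\big)\Big].$$
By isotropy, $\lambda_j$ is the same for all unit vectors $e\perp\theta^j$, so we may average over $e$ independently of $v$. Then (6), monotonicity and Lemma 6 give
$$\lambda_j\ge\mathbb E[b_\gamma b_\psi]\ge\|b_\gamma\|^2\ge c\,q(\gamma)^2 .$$

Moreover, $\mathbb E|d^j-\mathbb Ed^j|^2\le(4+h\sigma^2)\,q(\gamma)^2/n_j$. By Chebyshev's inequality and (8),
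$$\mathbb P\big(|d^j-\lambda_je|>\lambda_j/10\big)\le\frac{C\Lambda hN\varepsilon}{n_j\delta_j}.$$
Outside this event, $d^j/|d^j|$ is within distance $1/5$ of $e$. A step exactly along $e$ would end within angle $\delta_j/2$ of $\theta^*$, and the actual step ends within angle $\delta_j/5$ of that point. Thus $\angle(\theta^{j+1},\theta^*)\le\delta_{j+1}$.

Finally, $n_j\delta_j\ge nr\,(1.2)^{J-j}$. The failure probabilities therefore sum to at most $C\Lambda hN\varepsilon/(nr)$, which is at most $\alpha$ for large $C_*$. ∎

**Remark 3 (Relationship to Theorem 1).** Suppose that $\sigma\ge h^{-1/2}$, so that $\Lambda\le2$. With $N'=N$, Theorem 2 gives a confidence cap of radius at most $Ch\varepsilon_N/\alpha$. If its conditions $\varepsilon\le1/40$ and $r\le1$ cannot be met, the whole sphere already satisfies this bound. Theorem 1 shows that the factor $h$ cannot be reduced below $ch/\sqrt{\log Q}$. Thus raising the budget from $2N$ to $\exp(h^{o(1)})$ solves improves the worst-case factor by at most $h^{o(1)}$.

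**Remark 4 (Rates and sample size).** For a fixed isotropic family, noise level and confidence level, Algorithm 1 attains the posterior's rate in $N$, whatever that rate is. Taking $r=\varepsilon$ shows that it also reaches the posterior's accuracy with $O(\Lambda h/\alpha)$ times as much data. Choosing $r$ requires an upper bound on $\varepsilon_N$, which depends on the family but not on the observed instances.

## 6. Conclusions

Posterior consistency does not ensure that Bayesian credible regions can be computed from forward solves. With a linear objective and Gaussian decision noise, there are polytope families on which every polynomial-budget solver-based method loses a factor of order $h/\sqrt{\log h}$ in radius. There are others on which posterior sampling takes $\exp(\Omega(h/\log h))$ solves. For isotropic families in the unit ball with $\sigma\ge h^{-1/2}$, two solves per observation lose at most a factor of order $h$. We leave open the remaining $\sqrt{\log Q}$ factor, an upper bound without isotropy, and whether a comparable gap holds for linear programs with short explicit descriptions.

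## Electronic Companion

### EC.1. Standard Facts

**(F1) Caps.** For $0<r\le t$, we have $V(t)/V(r)\le(t/r)^{h-1}$. If also $t\le\pi/2$, then $V(t)/V(r)\ge(t/(2r))^{h-1}$. Both bounds follow from $V(t)\propto\int_0^{\min(t,\pi)}\sin^{h-2}u\,du$. For unit vectors, $\frac12\angle(\theta,\theta')\le|\theta-\theta'|\le\angle(\theta,\theta')$.

**(F2) Gaussian maxima and norms.** Let $m$ be the maximum of $M\ge2$ independent standard normals. Then $c\sqrt{\log M}\le\mathbb Em\le\sqrt{2\log M}$ and $\mathbb Ee^{t(m-\mathbb Em)}\le e^{t^2/2}$ for all real $t$. For $g\sim\mathcal N(0,I_h)$ and $t\ge0$, we have $\mathbb P(|g|>\sqrt h+t)\le e^{-t^2/2}$ (Ledoux 2001). Moreover, $\operatorname{Var}m\le C/\log M$ (Chatterjee 2014).

**(F3) Gaussian polygons.** The expected number of edges of the convex hull of $M$ standard Gaussian points in the plane is asymptotic to $2\sqrt{2\pi\log M}$ (Rényi and Sulanke 1963). It is therefore at most $C\sqrt{\log M}$.

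**(F4) Planar support functions.** Let $\varphi$ be the support function of a planar compact convex set, parameterized by angle. Then $\varphi''+\varphi$, taken in the sense of distributions, is a finite nonnegative measure (Schneider 2014).

**(F5) Spheres.** Let $v$ be uniform on the unit sphere of $\mathbb R^n$, with $n\ge2$. Every Lipschitz function $F$ satisfies $\operatorname{Var}F(v)\le\mathbb E|\nabla F(v)|^2/(n-1)$, where $\nabla$ is the tangential gradient (Ledoux 2001). For every unit vector $e$, we have $\mathbb E|v^\top e|=2\,\mathbb E(v^\top e)_+\ge\sqrt{2/(\pi n)}$.

**(F6) Divergences.** Pinsker's inequality bounds total variation distance by $\sqrt{\mathrm{KL}/2}$. Fano's inequality states that a uniformly chosen law among $P_1,\dots,P_n$ is identified with probability at most $(\max_j\mathrm{KL}(P_j\|P_0)+\log2)/\log n$, for any reference law $P_0$ (Tsybakov 2009). Finally, consider the density of a bivariate normal with correlation $\varrho$ relative to the product of its marginals. Direct integration shows that its second moment under that product is $1/(1-\varrho^2)$.
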